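# Spectrum Unmixing: The Sharp Trade-off Between the Number of Gains and Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite set of gain matrices is *spectrum unmixing* if every invertible real $n\times n$ matrix becomes stable after multiplication by one of them. Such sets have been used in universal adaptive control since the 1980s, and how large they must be is a long-standing question. In this work, we answer it asymptotically as a function of the time-scale separation allowed in the gains. With condition number at most $\kappa$, the smallest set has $\exp\big((\pi^2/48+o(1))\,n^2/\log\kappa\big)$ elements whenever $\kappa\to\infty$ and $\log\kappa=o(n)$. The same law holds when gains of norm at most one must guarantee the normalized decay rate $1/\kappa$. The proof parametrizes the stabilizing gains by cascade designs and computes the Jacobian of this parametrization. The resulting identity gives both the lower and the upper bound.

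## 1 Introduction

Nussbaum (1983) showed that a scalar plant can be stabilized without knowing the sign of its input gain; see Berger et al. (2023) for the theory that followed. With $n$ inputs, the unknown sign becomes an unknown invertible matrix $A$. The classical remedy is to switch through a finite list of gains $K$, at least one of which stabilizes

$$\dot x_t=-KAx_t \tag{1}$$

(Byrnes & Willems, 1984; Mårtensson, 1986). A list that works for every invertible $A$ is called a spectrum unmixing set. System (1) is also the O.D.E. model of linear stochastic approximation with a matrix gain, including off-policy temporal-difference (TD) learning.

A switching controller may have to try the whole list, so its length matters. Finite unmixing sets exist in every dimension, and sets of sizes $2$, $6$ and $32$ are known for $n=1,2,3$ (Mårtensson, 1986; 1991; Zhu, 1989). The minimal size was left open; see Ilchmann (1993). Covering the orthogonal group gives $e^{O(n^2)}$ perfectly conditioned gains. Shorter lists might use gains that move different directions at very different speeds, at the cost of slow convergence. This leads us to pose the size question with a budget on that separation.

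Lim & Lee (2023) stabilize TD-learning with an unknown invertible $A$ on a single time scale, using an auxiliary state and products with $A^\top$. Their tool is backstepping. They choose error coordinates, design a stable O.D.E. in those coordinates, and then recover the algorithm. Varying the error coordinates gives a family of stable algorithms.

Our goal is to count static gains, and our parametrization of them resembles this order of design. The contributions are as follows.

- We give an exact formula for the probability that a randomly rotated gain stabilizes (1), as an average over cascade designs (Lemma 3.1).
- We prove that the minimal size $N$ of an unmixing set with condition numbers at most $\kappa$ satisfies
$$\log N=\Big(\frac{\pi^2}{48}+o(1)\Big)\frac{n^2}{\log\kappa}\qquad(\kappa\to\infty,\ \log\kappa=o(n)).$$
The same holds for sets with guaranteed decay rate $1/\kappa$ (Theorem 3.3).
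- For all $n$ and all $\kappa\ge1$, we show that $\log N=\Theta\big(n+n^2/(1+\log\kappa)\big)$. In particular, $e^{O(n)}$ gains suffice if and only if the condition number may be exponential in $n$.

We are not aware of earlier published bounds of this kind.

Finally, we review the related work and the ideas we borrow. Stabilization by diagonal gains of widely different sizes is due to Fisher & Fuller (1958). Chen et al. (2026) use backstepping to design optimization algorithms. Our Jacobian computation follows the integration over invariant flags of Dedieu & Shub (2003), which Armentano et al. (2024) developed over the reals. Those papers concern Lyapunov exponents. Reddy (2016) showed that, in fixed dimension, long products of isotropic real matrices have real spectrum with probability tending to one. Our products are short compared with the dimension, and nonreal eigenvalues determine the constant. Logarithmic energies are a standard tool for eigenvalue counts in a half-plane; see Allez et al. (2014).

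## 2 Preliminaries

### 2.1 Unmixing sets

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{cond}(K)=\|K\|\|K^{-1}\|$. A matrix is called *stable* if all its eigenvalues have positive real part. Thus $KA$ is stable exactly when (1) is globally asymptotically stable.

**Definition 2.1.** Let $L\ge0$.

- $N_c(n,L)$ is the least size of a set $\mathcal K\subset GL_n(\mathbb R)$ with $\operatorname{cond}(K)\le e^L$ for all $K\in\mathcal K$, such that for every invertible $A$, some $K\in\mathcal K$ makes $KA$ stable.
- $N_r(n,L)$ is the least size of a set $\mathcal K\subset GL_n(\mathbb R)$ with $\|K\|\le1$ for all $K\in\mathcal K$, such that for every $A$ with $\|A^{-1}\|\le1$, some $K\in\mathcal K$ makes $KA-e^{-L}I$ stable.

The value is $\infty$ if there is no finite such set. Throughout, $c_*:=\pi^2/48$.

### 2.2 Backstepping and flags

Backstepping stabilizes a system in stages. Each stage is designed as if the later variables followed a prescribed feedback law, called the virtual controller. The deviation from that law is the error variable of the later stages. For linear virtual controllers, the sets on which these errors vanish form a nested chain of subspaces.

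We use stages of dimension one or two. A *pattern* is a sequence $c=(c_1,\dots,c_k)$ with $c_p\in\{1,2\}$ and sum $n$. There are at most $2^n$ patterns. A *flag* of pattern $c$ is a chain of subspaces of dimensions $c_1,\ c_1+c_2,\ \dots,\ n$. These flags form the manifold $O(n)/\Gamma_c$, where $\Gamma_c=O(c_1)\times\dots\times O(c_k)$ is the block diagonal subgroup.

### 2.3 Pivots of random matrices

An invertible $G$ has a unique factorization $G=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal. We call $r_i(G):=R_{ii}$ its *pivots*.

Let $Y_\tau$ solve the Itô equation $dY_\tau=dB_\tau\,Y_\tau$ with $Y_0=I$, where the $n^2$ entries of $B$ are independent standard Brownian motions. The following facts are classical (Harish-Chandra, 1958; see also Norris et al., 1986). Proofs are included in Appendix A.1.

**Lemma 2.1.** Let $G$ be a fixed invertible matrix.

(a) If $U$ is Haar distributed on $O(n)$ and $i<j$, then $\mathbb E\big[(r_j(GU)/r_i(GU))^{j-i}\big]=1$.

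(b) The variables $\log r_i(Y_\tau G)-\log r_i(G)$, $1\le i\le n$, are independent Gaussians with means $(n/2-i)\tau$ and variance $\tau$.

### 2.4 Hitting sets

We use two published results.

- Suppose a family of sets has $k$ real parameters, and membership is decided by $s$ polynomial inequalities of degree at most $D$. Then its VC dimension is at most $2k\log_2(8eDs)$ (Goldberg & Jerrum, 1995).
- Suppose such a family has VC dimension at most $v$, and each member has probability at least $p$. Then an independent sample of size $O((v/p)\log(2/p))$ meets every member with positive probability (Haussler & Welzl, 1987; Blumer et al., 1989).

## 3 Designing unmixing sets

Write the gain as $K=WK_0$, where $K_0$ sets the time scales and $W$ is orthogonal, and put $G=K_0A$. A cascade design produces a stabilizing $W$, but it needs to know $A$. We therefore compute the volume of the set of all $W$ that such designs produce. An upper bound on this volume forces unmixing sets to be large. A lower bound that is uniform in $A$ makes a random list of gains unmixing.

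### 3.1 Cascade gains

Consider $\dot x_t=-WGx_t$ and the following design.

**Step 1.** Choose a pattern $c$ and $U\in O(n)$. Split the error coordinates $z_t=U^\top x_t$ into stages according to $c$.

**Step 2.** Factor $GU=QR$, and let $R_{pp}$ now denote the diagonal blocks of $R$. Choose stage gains $g=\operatorname{diag}(g_1,\dots,g_k)\in\Gamma_c$.

**Step 3.** Recover the gain $W=UgQ^\top$.

The closed loop is the block upper triangular cascade

$$\dot z_t=-Tz_t,\qquad T:=gR. \tag{2}$$

When the later errors vanish, stage $p$ evolves with matrix $-g_pR_{pp}$. The cascade is stable exactly when every $g_pR_{pp}$ is stable.

Call $T$ *admissible* if all its $2\times2$ diagonal blocks have nonreal eigenvalues. By the real Schur decomposition, every $W$ arises from an admissible design.

To count designs, split a spectrum $\lambda_1,\dots,\lambda_n$ into *groups*, each a real eigenvalue or a nonreal conjugate pair. For an ordering $\sigma$ of the groups, write $i\prec j$ if the group of $\lambda_i$ precedes that of $\lambda_j$. Define

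$$J=\prod_{\substack{i<j\\ \text{different groups}}}\frac{|\lambda_i-\lambda_j|}{\max(|\lambda_i|,|\lambda_j|)},\qquad
\omega_\sigma=\prod_{i\prec j}\min\Big(1,\frac{|\lambda_i|}{|\lambda_j|}\Big),\qquad Z=\sum_\sigma\omega_\sigma .$$

An ordering by decreasing modulus has $\omega_\sigma=1$, so $Z\ge1$.

**Lemma 3.1.** Let $G$ be invertible, let $W$ be Haar distributed on $O(n)$, and let $\mathcal S$ be a Borel set of spectra. Then

$$\mathbb P\big(\operatorname{spec}(WG)\in\mathcal S\big)=\sum_c\mathbb E\Big[\mathbf 1\{T\text{ admissible},\ \operatorname{spec}T\in\mathcal S\}\,\frac{J(T)}{Z(T)}\Big]. \tag{3}$$

Here $T$ is given by (2), with $U\in O(n)$ and $g\in\Gamma_c$ independent and Haar distributed.

*Proof sketch.* The map from designs to gains has Jacobian $\prod_{i\prec j}|1-\lambda_j/\lambda_i|=J/\omega_\sigma$. Almost every gain comes from exactly one admissible design for each ordering $\sigma$. Giving that design the weight $\omega_\sigma/Z$ yields (3). The full proof is in Appendix A.2. $\square$

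### 3.2 Limits of a single gain

The factor $J$ makes eigenvalues repel one another, while stability confines their arguments to half a circle. The next lemma measures the cost of this confinement. For a probability measure $\mu$ on the circle, put

$$\hat\mu(m)=\int e^{\mathrm im\varphi}\,d\mu(\varphi),\qquad I(\mu)=\sum_{m\ge1}\frac{|\hat\mu(m)|^2}{m^2}.$$

**Lemma 3.2.** If $\mu$ is supported on $[-\pi/2,\pi/2]$, then $I(\mu)\ge c_*$. Equality holds for

$$\mu_*=\frac{d\varphi}{2\pi}\Big|_{[-\pi/2,\pi/2]}+\frac14\big(\delta_{-\pi/2}+\delta_{\pi/2}\big).$$

*Proof.* Let $F$ be the periodic primitive of $\mu-d\varphi/2\pi$ with mean zero. Parseval's identity gives $I(\mu)=\pi\int F^2\,d\varphi$.

On the complementary arc, which has length $\pi$, the function $F$ is affine with slope $-1/(2\pi)$. Hence $\int F^2\ge(2\pi)^{-2}\pi^3/12=\pi/48$.

For $\mu_*$, the function $F$ vanishes on $(-\pi/2,\pi/2)$ and decreases from $1/4$ to $-1/4$ on the complementary arc. This gives equality. $\square$

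**Lemma 3.3.** For every $\varepsilon\in(0,c_*)$ there is $C_\varepsilon$ with the following property. For all $n$ and $L\ge0$, every stable spectrum with moduli in $[e^{-L},1]$ satisfies

$$\log J\le-(c_*-\varepsilon)\frac{n^2}{L+2}+C_\varepsilon n.$$

The proof is given in Appendix A.3. Combining this lemma with (3) gives the lower bound.

**Theorem 3.1.** For every $\varepsilon\in(0,c_*)$ there is $C_\varepsilon$ such that, for all $n$ and $L\ge0$,

$$\log N_c(n,L),\ \log N_r(n,L)\ \ge\ (c_*-\varepsilon)\frac{n^2}{L+2}-C_\varepsilon n.$$

*Proof.* Let $\mathcal K$ satisfy either part of Definition 2.1. In the first case, rescale each gain to have norm one. In both cases, for every orthogonal $A$, some $K\in\mathcal K$ makes $KA$ stable with eigenvalue moduli in $[e^{-L},1]$.

Take $A$ Haar distributed and fix $K$. The matrices $KA$ and $AK$ have the same spectrum. By Lemma 3.1 with $G=K$, the bound $Z\ge1$, and Lemma 3.3, the probability that $K$ has the above property is at most

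$$2^n\exp\Big(-(c_*-\varepsilon)\frac{n^2}{L+2}+C_\varepsilon n\Big).$$

These probabilities sum to at least one over $K\in\mathcal K$. $\square$

### 3.3 Recovering an unmixing set

We now take $K_0=Y_{1/b}$. By Lemma 2.1(b), this adds an average spacing of $1/b$ between consecutive logarithmic pivots. By Lemma 2.1(a), no choice of $A$ can systematically undo that spacing.

**Lemma 3.4.** Let $\theta>0$, and let $\nu$ be an even probability measure with bounded density supported on $\{\theta\le|\varphi|\le\pi/2-\theta\}$. There is $C_\nu$ such that the following holds for all $n$, all $b\ge1$ and all invertible $A$.

Let $Y=Y_{1/b}$, let $W$ be an independent Haar matrix, and let $\mathcal E$ be an event of positive probability determined by $Y$. Then

$$\mathbb P\Big(\mathcal E,\ \ |\arg\lambda|\le\tfrac\pi2-\theta\ \text{ for all }\lambda\in\operatorname{spec}(WYA)\Big)
\ge\mathbb P(\mathcal E)\exp\Big(-\frac{n\,(I(\nu)\,b+C_\nu b^{5/8})}{\mathbb P(\mathcal E)}\Big).$$

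*Proof sketch.* We keep one term of (3), with the pattern chosen from the pivots. Pivots $2p-1$ and $2p$ form two scalar stages if the first is much larger than the second. Otherwise they form a two-dimensional stage, designed as a damped oscillator whose angle has law $\nu$. The interactions between oscillators cost $I(\nu)nb$, and all other costs are of lower order in $b$. The full proof is in Appendix A.4. $\square$

**Theorem 3.2.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $n$ and $L\ge C_\varepsilon$, a single set $\mathcal K$ satisfies both parts of Definition 2.1 and

$$\log|\mathcal K|\le(c_*+\varepsilon)\frac{n^2}{L}+C_\varepsilon n.$$

*Proof.* We may assume $\varepsilon<1/2$. The functional $I$ is weakly continuous, by dominated convergence. Approximating $\mu_*$, choose $\theta$ and $\nu$ as in Lemma 3.4 with $I(\nu)\le c_*+\varepsilon$. Choose $b_0\ge1$ with $C_\nu b_0^{-3/8}\le\varepsilon$, and put

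$$b=\max\Big\{b_0,\ \frac{n}{(1-\varepsilon)L}\Big\},\qquad Y=Y_{1/b}.$$

*Condition number.* For orthogonal $U$, we have $r_1(YU)=\|YUe_1\|$ and $1/r_n(YU)=\|Y^{-\top}Ue_n\|$. By Lemma 2.1(b), for each unit vector $v$, both $\log\|Yv\|$ and $\log\|Y^{-\top}v\|$ are Gaussian with mean at most $n/(2b)$ and variance $1/b$.

The unit sphere has a $1/2$-net of size at most $5^n$, and an operator norm is at most twice the maximum over that net. Allow deviations of $\varepsilon L/4$, and use $n/b\le(1-\varepsilon)L$. The event

$$\mathcal E=\{\operatorname{cond}(Y)\le4e^{(1-\varepsilon/2)L}\}$$

then fails with probability at most $2\cdot5^ne^{-\varepsilon^2Ln/32}$. For $L\ge C_\varepsilon$ with $C_\varepsilon$ large, we have $\mathbb P(\mathcal E)\ge1-\varepsilon$, and $\operatorname{cond}(Y)<e^L\sin\theta$ on $\mathcal E$.

*One random gain.* Let $K=WY/\|Y\|$, conditioned on $\mathcal E$. Then $\|K\|=1$ and $\operatorname{cond}(K)\le e^L$.

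Fix $A$ with $\|A^{-1}\|\le1$. Every eigenvalue of $KA$ has modulus greater than $e^{-L}/\sin\theta$. If its argument is at most $\pi/2-\theta$ in absolute value, its real part exceeds $e^{-L}$. By Lemma 3.4, $KA-e^{-L}I$ is therefore stable with probability at least

$$p:=\exp\Big(-\frac{c_*+2\varepsilon}{1-\varepsilon}\,nb\Big).$$

*A list of gains.* Consider the sets $\{K:KA-e^{-L}I\text{ is stable}\}$, indexed by $A$. By the Routh–Hurwitz criterion, membership is decided by $n$ polynomial inequalities of degree at most $2n^2$, with $n^2$ parameters. By Section 2.4, some list of

$$O\big(n^2\log(2n)\,p^{-1}\log(2/p)\big)$$

samples of $K$ works for all $A$ with $\|A^{-1}\|\le1$. After rescaling $A$, it also stabilizes every invertible $A$.

Finally, $nb\le n^2/((1-\varepsilon)L)+b_0n$. Starting from a smaller $\varepsilon$ gives the stated bound. $\square$

### 3.4 The trade-off

**Theorem 3.3.**

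(a) If $L\to\infty$ and $L/n\to0$, then both $\log N_c(n,L)$ and $\log N_r(n,L)$ equal

$$\Big(\frac{\pi^2}{48}+o(1)\Big)\frac{n^2}{L}.$$

(b) For all $n\ge1$ and $L\ge0$, with absolute implied constants,

$$\log N_c(n,L)=\Theta\Big(n+\frac{n^2}{1+L}\Big).$$

*Proof.* In (a), we have $n=o(n^2/L)$, so the claim follows from Theorems 3.1 and 3.2.

For (b), we also use the elementary bounds $2^n\le N_c(n,L)\le5^{n^2}$, checked in Appendix A.5. Fix $\varepsilon=c_*/2$. The upper bound follows from Theorem 3.2 when $L\ge C_\varepsilon$, and from $5^{n^2}$ otherwise. For the lower bound, take a convex combination of Theorem 3.1 and $\log N_c\ge n\log2$, with a sufficiently small constant weight on the former. $\square$

**Remark 3.1.** Consider off-policy linear TD-learning with i.i.d. samples, bounded data, Robbins–Monro step sizes and an invertible TD matrix $A$. Multiplying the update by $K$ gives the O.D.E. (1). By Borkar & Meyn (2000), at least one gain from Theorem 3.2 makes the iterates converge almost surely. In contrast, the dynamic design of Lim & Lee (2023), which has access to $A^\top$, needs neither a list of gains nor a separation of time scales.

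## 4 Examples

Table 1 evaluates Theorem 3.3 for several budgets. A polynomial condition number reduces the exponent $n^2$ by only a logarithmic factor.

**Table 1: Size of the smallest unmixing set as $n\to\infty$.**

| Condition number $\kappa$ | $\log N_c$ |
|---|---|
| constant | $\Theta(n^2)$ |
| $n^s$, $s>0$ | $(\pi^2/(48s)+o(1))\,n^2/\log n$ |
| $\exp(n^s)$, $0<s<1$ | $(\pi^2/48+o(1))\,n^{2-s}$ |
| $e^{sn}$, $s>0$ | $\Theta(n)$ |

## 5 Conclusion

We have determined the trade-off between the size of a spectrum unmixing set and the time-scale separation of its gains. The order of the logarithmic size is known for every budget, and its leading constant is known for all unbounded subexponential budgets. Our argument does not give the leading constant when $\kappa$ is bounded or when $\log\kappa$ is of order $n$ or larger. The sets of Theorem 3.2 are random, and constructing them deterministically remains open.

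## A Appendix

### A.1 Proof of Lemma 2.1

**(a)** Let $D$ be the $2\times2$ block, in positions $k,k+1$, of the triangular factor of $GU$. Rotate columns $k,k+1$ of $U$ by an independent uniform angle. This preserves the law of $U$, the singular values of the block, and all other pivots. The two affected pivots become

$$r_k=\|Du\|,\qquad r_{k+1}=\frac{\det D}{\|Du\|}, \tag{4}$$

where $u$ is uniform on the unit circle.

The substitution $v=Du/\|Du\|$ has Jacobian $\det D/\|Du\|^2$, and $D^{-1}$ has the same singular values as $D/\det D$. Hence, for every real $q$,

$$\mathbb E\|Du\|^q=(\det D)^{-1}\,\mathbb E\|D^{-1}u\|^{-q-2}=(\det D)^{q+1}\,\mathbb E\|Du\|^{-q-2}.$$

With (4), this says that $f(s):=\mathbb E\prod_k r_k(GU)^{s_k+k}$ is unchanged when $s_k$ and $s_{k+1}$ are swapped. So $f$ is symmetric. Now $f(-1,\dots,-n)=1$, and swapping coordinates $i$ and $j$ gives the claim.

**(b)** The solution $Y_\tau$ of the linear equation is almost surely invertible. Write $Y_\tau G=QR$ and $P=R^\top R$. By Lévy's characterization, $d\beta=Q^\top dB\,Q$ defines a standard matrix Brownian motion. Itô's formula gives

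$$dP=R^\top(d\beta+d\beta^\top+nI\,d\tau)R.$$

Since $R$ is upper triangular, the same identity holds for the leading $k\times k$ blocks. A second application of Itô's formula gives

$$d\log\det P_{[k]}=2\sum_{i\le k}d\beta_{ii}+\big(nk-k(k+1)\big)\,d\tau.$$

As $\det P_{[k]}=(r_1\cdots r_k)^2$, taking differences yields $d\log r_k=d\beta_{kk}+(n/2-k)\,d\tau$. $\square$

### A.2 Proof of Lemma 3.1

Fix a pattern $c$. Partition $O(n)/\Gamma_c$ into finitely many Borel pieces, each contained in the domain of a smooth section $F\mapsto U(F)\in O(n)$. Write $GU(F)=Q(F)R(F)$, and define

$$\Theta_0(F,g)=U(F)g,\qquad \Theta(F,g)=U(F)\,g\,Q(F)^\top .$$

The map $\Theta_0$ is a bijection onto $O(n)$. It carries the product of the invariant probability measures to Haar measure.

*Preimages.* The preimages of $W$ under $\Theta$ correspond bijectively to the flags of pattern $c$ that are invariant under $WG$. Indeed, $F$ is invariant exactly when $U^\top WQR$ is block upper triangular. This holds exactly when the orthogonal matrix $U^\top WQ$ belongs to $\Gamma_c$.

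*Jacobian.* Differentiation gives

$$U^\top(d\Theta_0\,\Theta_0^\top)U=U^\top dU+dg\,g^\top,$$

$$U^\top(d\Theta\,\Theta^\top)U=U^\top dU+dg\,g^\top-g(Q^\top dQ)g^\top .$$

Let $M_-$ denote the part of a matrix $M$ strictly below the diagonal blocks. Then $X=(U^\top dU)_-$ is a coordinate on the tangent space of the flag manifold. Differentiating $GU=QR$ gives

$$Q^\top dQ=R(U^\top dU)R^{-1}-dR\,R^{-1},$$

and therefore $(gQ^\top dQ\,g^\top)_-=(TXT^{-1})_-$.

Split a skew-symmetric matrix into its block diagonal part and its part below the blocks. Both differentials are block triangular for this splitting, and they agree in the $dg$ directions. So the Jacobian of $\Theta$, with respect to the probability measures, is

$$\big|\det\big(X\mapsto X-(TXT^{-1})_-\big)\big|=\prod_{i\prec j}\Big|1-\frac{\lambda_j}{\lambda_i}\Big|, \tag{5}$$

where $\prec$ is the order of the diagonal blocks of $T$. To see the equality, order the blocks $X_{qp}$ by $q-p$. The map is then triangular, with diagonal parts $X_{qp}\mapsto X_{qp}-T_{qq}X_{qp}T_{pp}^{-1}$.

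*Counting.* Suppose $WG$ has a repeated eigenvalue. In an admissible real Schur form, it occurs in two different blocks, so (5) vanishes. Such $W$ are critical values and form a null set.

If the spectrum is simple, the admissible invariant flags, over all patterns, correspond bijectively to the orderings $\sigma$ of the groups. Give each the weight $\mathbf 1\{\operatorname{spec}(WG)\in\mathcal S\}\,\omega_\sigma/Z$, and give other flags weight zero. The weights sum to the indicator. Since $\omega_\sigma$ times (5) equals $J$, the area formula gives (3) with $U=U(F)$.

Finally, replace $U$ by $U\gamma$ with $\gamma\in\Gamma_c$. Then $R$ becomes $\gamma'R\gamma$ for some $\gamma'\in\Gamma_c$, and $T$ becomes conjugate by $\gamma$ to $(\gamma g\gamma')R$. The law of the spectra of the diagonal blocks is unchanged. Hence $U$ may be taken Haar distributed. $\square$

### A.3 Proof of Lemma 3.3

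Write $\lambda_j=e^{y_j+\mathrm i\varphi_j}$, with $y_j\in[-L,0]$ and $|\varphi_j|<\pi/2$. Put

$$w_{jk}=e^{-|y_j-y_k|},\qquad \zeta_{jk}=w_{jk}e^{\mathrm i(\varphi_j-\varphi_k)}.$$

The factors of $J$ are $|1-\zeta_{jk}|$. Choose $\rho\in(0,1)$ so close to one that

$$(1-\rho)+\sum_{m\ge1}\frac{1-\rho^m}{m^2}\le\varepsilon .$$

**Step 1: removing the singularity.** For $|z|<1$ we have $\operatorname{Re}\frac1{1+z}\ge\frac1{1+|z|}$, and so $\operatorname{Re}\frac z{1+z}\le|z|$. Thus $\frac{d}{ds}\log|1-s\zeta|\le|\zeta|$ for $0<s<1$ and $|\zeta|\le1$. Integrating,

$$\log|1-\zeta|\le\log|1-\rho\zeta|+(1-\rho)|\zeta|.$$

At most $2n$ ordered pairs $(j,k)$, including those with $j=k$, lie in a common group. Each has $\log|1-\rho\zeta_{jk}|\ge\log(1-\rho)$. Adding these pairs and expanding the logarithm gives

$$2\log J\le-\sum_{m\ge1}\frac{\rho^m}{m}\sum_{j,k}w_{jk}^m\cos m(\varphi_j-\varphi_k)+(1-\rho)\sum_{j,k}w_{jk}+2n\log\frac1{1-\rho}.$$

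**Step 2: separating moduli and angles.** The function $e^{-m|y|}-e^{-|y|}/m$ has Fourier transform

$$\frac2m\Big(\frac{m^2}{m^2+\xi^2}-\frac1{1+\xi^2}\Big)\ge0.$$

So the matrix $(w_{jk}^m-w_{jk}/m)$ is positive semidefinite. Evaluating its quadratic form at $(e^{\mathrm im\varphi_j})_j$, we obtain

$$2\log J\le-\sum_{j,k}w_{jk}\,h(\varphi_j-\varphi_k)+2n\log\frac1{1-\rho}, \tag{6}$$

where $h(\varphi)=\sum_{m\ge1}\rho^m m^{-2}\cos m\varphi-(1-\rho)$.

By Lemma 3.2 and the choice of $\rho$, all nonnegative weights $u_j$ satisfy

$$\sum_{j,k}u_ju_k\,h(\varphi_j-\varphi_k)\ge(c_*-\varepsilon)\Big(\sum_ju_j\Big)^2.$$

Take $u_j(s)=\sqrt2\,e^{-(s-y_j)}\mathbf 1\{s\ge y_j\}$ and integrate over $s$. Since $\int u_ju_k\,ds=w_{jk}$,

$$\sum_{j,k}w_{jk}\,h(\varphi_j-\varphi_k)\ge(c_*-\varepsilon)\sum_{j,k}w_{jk}. \tag{7}$$

**Step 3: the moduli.** Let $\eta=\frac12(\delta_{-L}+\delta_0+dy|_{[-L,0]})$. This measure has mass $1+L/2$, and $\int e^{-|y-y'|}d\eta(y')=1$ for every $y\in[-L,0]$. Apply the Cauchy–Schwarz inequality for the positive definite kernel $e^{-|y-y'|}$ to $\eta$ and $\sum_j\delta_{y_j}$. It gives

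$$n^2\le(1+L/2)\sum_{j,k}w_{jk}.$$

Together with (6) and (7), this proves the lemma with $C_\varepsilon=\log\frac1{1-\rho}$. $\square$

### A.4 Proof of Lemma 3.4

Below, $C$ denotes absolute constants, and $C_\nu$ denotes constants depending only on $\nu$. Let $U$ be an independent Haar matrix. Write $YAU=QR$ and $y_i=\log r_i(YAU)$.

**Step 1: spacing of the pivots.** Let $i<j$ and $\ell=j-i$. By Lemma 2.1(b), $y_i-y_j$ is the sum of $\log(r_i(AU)/r_j(AU))$ and an independent Gaussian with mean $\ell/b$ and variance $2/b$. Lemma 2.1(a) and Jensen's inequality give

$$\mathbb E\,e^{-s(y_i-y_j)}\le e^{-s(\ell-s)/b}\qquad(0\le s\le\ell). \tag{8}$$

Taking $s=\ell$ yields

$$\mathbb P(y_i-y_j\le-u)\le e^{-u\ell}\qquad(u\ge0). \tag{9}$$

Call $\{2p-1,2p\}$, for $1\le p\le n/2$, a *pair*. Its *midpoint* is $2p-\frac12$, and we set $y_{2p-1/2}=(y_{2p-1}+y_{2p})/2$. Let $\mathcal I$ consist of $1,\dots,n$ and all midpoints, so that $|\mathcal I|\le2n$.

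By the Cauchy–Schwarz inequality, (8) also holds for two midpoints. It holds with $s=1$ for a midpoint and an integer outside its pair. Hence

$$\mathbb E\,e^{-(y_i-y_j)}\le e^{-(\ell-1)/b}\qquad(i,j\in\mathcal I,\ \ \ell=j-i\ge1). \tag{10}$$

**Step 2: choosing the design.** Call pair $p$ *wide* if $y_{2p-1}-y_{2p}>\sqrt b$, and *tight* otherwise. Define a pattern $c(R)$ by making each tight pair a two-dimensional stage. All remaining indices are scalar stages, called *singles*. They are the members of wide pairs, together with $n$ when $n$ is odd.

Apply Lemma 3.1 conditionally on $Y$, with $G=YA$. All terms in (3) are nonnegative and can be written with the same $U$. So, for each $R$, we may keep only the term $c=c(R)$. Given $R$, the stage gains are independent.

A single $i$ has the positive eigenvalue $e^{y_i}$ with probability $1/2$.

For any pair $p$, let $D_p$ be its $2\times2$ block in $R$, with singular values $\sigma_1,\sigma_2$. Put

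$$d_p=\sqrt{\det D_p}=e^{y_{2p-1/2}},\qquad \alpha_p=\frac{\sigma_1+\sigma_2}{2d_p}\ge1.$$

Suppose $p$ is tight. With probability $1/2$, its stage gain is a rotation. The trace of the stage is then $2d_p\alpha_p\cos\vartheta$, with $\vartheta$ uniform. When $\alpha_p|\cos\vartheta|<1$, its eigenvalues are $d_pe^{\pm\mathrm i\varphi_p}$, where $\cos\varphi_p=\alpha_p\cos\vartheta$. Thus $\varphi_p\in(0,\pi)$ has sub-probability density

$$\frac{\sin\varphi}{2\pi\sqrt{\alpha_p^2-\cos^2\varphi}}\ \ge\ \frac{\sin\varphi}{2\pi\alpha_p}.$$

This is at least $(C_\nu\alpha_p)^{-1}$ times the density of $|\varphi|$ under $\nu$.

Therefore, at the cost of a factor $e^{-H_1}$, where

$$H_1=n\log C_\nu+\sum_{p\text{ tight}}\log\alpha_p\qquad(C_\nu\ge2),$$

we may make all singles positive and draw the $\varphi_p$ independently from the law of $|\varphi|$ under $\nu$. The cascade is then admissible, and its spectrum lies in the required sector. The quantity $Z$ does not depend on the angles.

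For tight pairs $p<q$, put $w_{pq}=e^{-|y_{2p-1/2}-y_{2q-1/2}|}$. The logarithms of their four factors in $J$ have total expectation $-4\sum_m\hat\nu(m)^2w_{pq}^m/m$ over the angles.

Any factor of $J$ whose two logarithmic moduli differ by $u$ is at least $e^{-\psi(u)}$, where $\psi(u):=-\log(1-e^{-|u|})$. We use this for all factors involving a single. Define

$$H_2=4\sum_{\substack{p<q\\ \text{tight}}}\sum_{m\ge1}\frac{\hat\nu(m)^2}{m}w_{pq}^m,\qquad
H_3=2\sum_{j\in\mathcal I}\ \sum_{\substack{i\text{ single}\\|i-j|\ge1}}\psi(y_i-y_j),\qquad H_4=\log Z.$$

Let $H=H_1+H_2+H_3+H_4$, which is nonnegative. By Jensen's inequality over the angles, the probability in the lemma is at least $\mathbb E[\mathbf 1_{\mathcal E}e^{-H}]$. Jensen's inequality conditionally on $\mathcal E$ gives

$$\mathbb E[\mathbf 1_{\mathcal E}e^{-H}]\ge\mathbb P(\mathcal E)\exp\big(-\mathbb EH/\mathbb P(\mathcal E)\big). \tag{11}$$

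It remains to bound $\mathbb EH$.

**Step 3: the stage gains.** For a tight pair,

$$\log\alpha_p\le\log\frac{\|D_p\|}{d_p}\le\big(\log\|D_p\|-y_{2p-1}\big)+\frac{\sqrt b}{2}.$$

The term in parentheses is nonnegative for every pair, tight or wide. By (4), its expectation is at most $-\mathbb E\log|\cos\vartheta|=\log2$. Hence $\mathbb EH_1\le C_\nu n\sqrt b$.

**Step 4: the main term.** Fix $p$ and $m$. Use $w_{pq}^m\le1$ when $q-p\le m$, and use (8) with $s=m$ and $\ell=2(q-p)$ otherwise. Summing over all pairs $q>p$,

$$\sum_{q>p}\mathbb E\,w_{pq}^m\le m+\sum_{k\ge1}e^{-2mk/b}\le m+\frac b{2m}.$$

There are at most $n/2$ pairs, so

$$\mathbb EH_2\le nb\,I(\nu)+2n\sum_{m\ge1}\hat\nu(m)^2\le nb\,I(\nu)+C_\nu n.$$

The last series converges because $\nu$ has a bounded density.

**Step 5: the singles.** Fix $j\in\mathcal I$ and an integer $i$ with $\ell=|i-j|\ge1$. Let $X=y_{\min(i,j)}-y_{\max(i,j)}$. This variable has an independent Gaussian summand of variance at least $1/b$, so its density is at most $\sqrt b$.

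The function $\psi(u)^4e^{|u|}$ is integrable. By the Cauchy–Schwarz inequality and (10),

$$\mathbb E\,\psi(X)^2\le\big(\mathbb E\,e^{-|X|}\big)^{1/2}\big(\mathbb E\,\psi(X)^4e^{|X|}\big)^{1/2}\le Cb^{1/4}e^{-(\ell-1)/(2b)}. \tag{12}$$

Call $i$ *shielded* if some wide pair lies strictly between $i$ and $j$. At most three singles on each side of $j$ are unshielded. By (12), the sum of $\psi(y_i-y_j)$ over these singles has expectation at most

$$6\Big(\sum_{i:\,|i-j|\ge1}\mathbb E\,\psi(y_i-y_j)^2\Big)^{1/2}\le Cb^{5/8}.$$

Now suppose $i$ is shielded by pair $p$. Then

$$X=(y_{\min(i,j)}-y_{2p-1})+(y_{2p-1}-y_{2p})+(y_{2p}-y_{\max(i,j)}),$$

and the middle term exceeds $\sqrt b$. If $X\le\sqrt b/3$, one of the outer terms is at most $-\sqrt b/3$. If that term involves a midpoint, the same bound holds with one of the two members of its pair in place of the midpoint. A union bound using (9) gives

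$$\mathbb P\big(i\text{ shielded},\ X\le\sqrt b/3\big)\le4\sum_{k\ge1}e^{-k\sqrt b/3}\le Ce^{-\sqrt b/3}.$$

On this event we use the Cauchy–Schwarz inequality and (12). When $X>\sqrt b/3$, we use $\psi(X)\le Ce^{-\sqrt b/6}e^{-X/2}$ and (10). Together these give

$$\mathbb E\big[\psi(X)\mathbf 1\{i\text{ shielded}\}\big]\le Cb^{1/8}e^{-\sqrt b/6}e^{-(\ell-1)/(4b)}.$$

The sum over $i$ is at most $Cb^{9/8}e^{-\sqrt b/6}\le C$. Summing over $j\in\mathcal I$ yields $\mathbb EH_3\le Cnb^{5/8}$.

**Step 6: the orderings.** Label the groups so that their logarithmic moduli satisfy $v_1\ge\dots\ge v_k$. For an ordering $\sigma$, let $a_i$ be the number of groups $j>i$ placed before group $i$. The map $\sigma\mapsto(a_i)$ is a bijection onto $\prod_i\{0,\dots,k-i\}$.

If $a_i>0$, one of these groups has index at least $i+a_i$. Hence $\omega_\sigma\le\prod_ie^{-(v_i-v_{i+a_i})}$, and

$$Z\le\prod_{i=1}^k\sum_{j\ge i}e^{-(v_i-v_j)}\le\prod_{i\in\mathcal I}\sum_{j\in\mathcal I}e^{-|y_i-y_j|}.$$

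By (10), each sum on the right has expectation at most $Cb$. Jensen's inequality gives $\mathbb EH_4\le2n\log(Cb)$.

Steps 3–6 show that $\mathbb EH\le n\big(I(\nu)b+C_\nu b^{5/8}\big)$, uniformly in $A$. Substituting this into (11) completes the proof. $\square$

### A.5 Elementary bounds used in Theorem 3.3(b)

*The bound $N_c\le5^{n^2}$.* This is the classical covering construction. By a volume argument, $O(n)$ contains a $1/2$-net in operator norm with at most $5^{n^2}$ elements.

Write $A=OP$, with $O$ orthogonal and $P$ positive definite. Choose $K$ in the net with $\|KO-I\|\le1/2$. Then $KA$ is similar to $P^{1/2}KOP^{1/2}$, whose symmetric part is positive definite. So $KA$ is stable.

*The bound $N_c\ge2^n$.* Given a finite $\mathcal K\subset GL_n(\mathbb R)$, choose a generic $P$, so that all leading principal minors $\Delta_k(KP)$ with $K\in\mathcal K$ are nonzero. For $s\in\{\pm1\}^n$ and $h>0$, let

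$$A_s=P\operatorname{diag}(s_1,\ s_2h,\ \dots,\ s_nh^{n-1}).$$

The $k$-th elementary symmetric function of the eigenvalues of $KA_s$ is

$$h^{k(k-1)/2}\big(s_1\cdots s_k\,\Delta_k(KP)+O(h)\big).$$

For a stable real matrix, all these functions are positive. So for small $h$, each $K\in\mathcal K$ stabilizes at most one of the $2^n$ matrices $A_s$. $\square$
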